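# Fusion With and Without Decoding: High-Resolution Rate-Distortion Functions for Multi-Hop Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors on a tree observe a vector Gaussian source through invertible mixing matrices and independent Gaussian noises. Each sends one message toward a sink, which estimates the source under a covariance distortion constraint. We find the least weighted sum rate over all codes, up to a term that vanishes as the distortion approaches its minimum. The result holds for link weights that satisfy an explicit inequality, in two classes of networks.

The first class consists of chains whose conditional covariances are simultaneously diagonalizable, as they always are for two hops or a scalar source, with no ties for the downstream minima. The rate of a link is then governed by the smallest conditional variance anywhere downstream, and it is attained by relays that fuse components they do not decode. The second class consists of trees in which each relay's own measurement predicts its fused statistic better than the side information at its parent does. There, joint decoding followed by fusion is optimal. For the unweighted sum rate at high resolution, decoding at each hop is optimal for a chain of three identical sensors, but it can lose an unbounded amount when the sensors differ.

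## I. Introduction

In a wireless acoustic sensor network, microphones far from the base station reach it through other microphones. Each intermediate node has a measurement of its own. This measurement is side information for the messages that the node receives, and it is also data that must be passed on.

Draper and Wornell [2] proposed that each node decode its incoming messages, fuse them with its measurement, and encode the result against the side information of the next node. Zahedi et al. [1] treated vector sources and covariance constraints. They identified the sufficient statistic to be encoded and computed the rate-distortion (RD) function of one hop whose inputs are modeled as Gaussian. Related achievable schemes appear in [3]. These results leave open whether the architecture is optimal for the network. An incoming message need not behave like a Gaussian vector, and a relay need not decode it at all.

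The closest converses concern networks in which one of the two roles of a relay's measurement is absent. Without relays, the problem is the CEO problem, solved for scalar sources in [4], [5] and for vector sources at high resolution in [6]. Cuff, Su and El Gamal [7] studied two hops with no measurement at the sink, and found the sum rate within one bit under a variance ordering. Yang, Grover and Kar [8] found the high-resolution sum rate on trees with independent observations, where side information plays no role.

We treat networks with both relaying and correlated side information. Consider a scalar chain with $L$ links. Let $W_k$ be the variance of the fused statistic of node $k$ given the next measurement, and let $D_k$ be the distortion added on link $k$. At high resolution, hop-by-hop coding uses the rate $\frac12\log(W_k/D_k)$. We show that, in the absence of ties and under a condition on the link weights, the optimal rates are

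$$R_k=\frac12\log\frac{\min(W_k,W_{k+1},\dots,W_L)}{D_k}.$$

We prove the vector version when the matrices $W_k$ are simultaneously diagonalizable. For trees that satisfy an ordering condition and a similar weight condition, we show that decoding is optimal, provided that messages sent to a common node are decoded jointly. This use of their correlation was noted, but not pursued, in [1].

Several ingredients have earlier sources. Adding messages without decoding them is due to Körner and Marton [9] and, for Gaussian sources, to Krithivasan and Pradhan [10]. Lattice binning is described in [11], and the minimum of two covariance matrices appears in [12]. Our accounting of accumulated distortion follows [8].

The main step is a converse that charges a relay for what it leaves undecoded. It rests on Lemma 3.2, which belongs to a family of inequalities developed for the relay channel [13]–[15]. In the scalar case, its constant corresponds to the slope of the Gaussian bound in [15]. Our proof uses Talagrand's inequality, as do [14], [16], and covers vector observations that are not ordered in quality.

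Section II states the problem. Section III compares a relay's measurement with independent side information. Section IV derives the RD function, and Section V discusses what remains open.

## II. Notation and Problem Formulation

Logarithms are natural, $|\cdot|$ denotes the determinant of a matrix, and $\Sigma_{a|b}$ is a conditional covariance. Markov chains are written $a\leftrightarrow b\leftrightarrow c$. Gaussian vectors have zero mean and are independent across time unless stated otherwise. Codes act on blocks of $N$ samples. Inside $H$, $h$ and $I$, a vector stands for its whole block, and **the quantity is divided by $N$**. Second moments are averaged over the block.

The network is a tree with sink $0$ and other nodes $1,\dots,L$. Link $k$ goes from node $k$ to its parent. The set of children of $k$ is $\mathcal C_k$, and $\mathcal S_k$ consists of $k$ and all nodes upstream of it. A *relay* is a node other than the sink that has children. A *chain* is the network $1\to2\to\dots\to L\to0$.

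The source $x\in\mathbb R^n$ is Gaussian with covariance $\Sigma_x\succ0$. Every node, including the sink, measures

$$y_k=A_kx+n_k,$$

where $A_k$ is invertible. The noises are Gaussian with covariances $\Sigma_k\succ0$, and are independent of each other and of $x$. Node $k\ge 1$ maps its block of measurements and its children's messages to a message $u_k$ with at most $e^{NR_k}$ values. The sink forms $\hat x$ from its own measurements and its children's messages. These maps are arbitrary.

Define

$$J_k=A_k^\top\Sigma_k^{-1}A_k,\qquad t_k=A_k^\top\Sigma_k^{-1}y_k,\qquad T_k=\sum_{j\in\mathcal S_k}t_j .$$

The vector $t_k$ is equivalent to $y_k$, and equals $J_kx$ plus noise of covariance $J_k$. With unlimited rates, the best estimate of $x$ is $D_{\min}T_0$, with error covariance $D_{\min}=(\Sigma_x^{-1}+\sum_{k=0}^LJ_k)^{-1}$.

Fix $Q\succ0$. The distortion constraint is

$$E[(x-\hat x)(x-\hat x)^\top]\preceq D_{\min}+\epsilon D_{\min}QD_{\min}. \tag{1}$$

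By orthogonality, (1) says that the sink estimates $T_0$ with error second moment at most $\epsilon Q$. For weights $\mu_k>0$ with $\sum_{k=1}^L\mu_k=1$, let $R_\mu(\epsilon)$ be the infimum of $\sum_k\mu_kR_k$ over all block lengths and all codes that satisfy (1). *High resolution* means $\epsilon\to0$ with all other parameters fixed.

For a node $j$ with parent $k$, let

$$W_j=\Sigma_{T_j\,|\,t_k,\,(T_c)_{c\in\mathcal C_k\setminus\{j\}}}.$$

For a relay $j$, let

$$O_j=\Sigma_{T_j|t_j},\qquad B_j=O_j^{-1}-\Sigma_{T_j}^{-1}.$$

Thus $O_j$ describes the relay's own side information, and $W_j$ describes the side information at its parent. On a chain, $O_j=W_{j-1}$. We have $B_j\succ0$, because the cross-covariance of $T_j$ and $t_j$ is the invertible matrix $\big(I+(\sum_{l\in\mathcal S_j}J_l)\Sigma_x\big)J_j$.

## III. Sufficient Statistics and Side Information

**Definition 3.1.** Let $s$ be Gaussian with covariance $\Sigma\succ0$, and let $P\succeq\Sigma^{-1}$. A *$P$-observation* of $s$ is $r_P=(P-\Sigma^{-1})s+\nu$, where $\nu$ is Gaussian with covariance $P-\Sigma^{-1}$ and is independent of all other variables. Note that $\Sigma_{s|r_P}=P^{-1}$. For a message $u$, we write $h_P(s|u)=h(s|u,r_P)$.

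**Lemma 3.1.**

(a) For every node $k$, $\ (t_j)_{j\in\mathcal S_k}\leftrightarrow T_k\leftrightarrow\big(x,(t_j)_{j\notin\mathcal S_k}\big)$.

(b) Let $s,y$ be jointly Gaussian, with $\Sigma_s=\Sigma$ and $\Sigma_{s|y}=P^{-1}$. Then $P\,E[s|y]=(P-\Sigma^{-1})s+z$, where $z$ is independent of $s$ and has covariance $P-\Sigma^{-1}$. If $u\leftrightarrow s\leftrightarrow y$, then $h(s|u,y)=h_P(s|u)$.

*Proof.* By the factorization theorem, $T_k$ is sufficient for $x$ from the measurements in $\mathcal S_k$; see [1]. The other measurements are independent of these given $x$. This proves (a).

For (b), write $z=\Sigma^{-1}s-P(s-E[s|y])$. The error $s-E[s|y]$ has covariance $P^{-1}$, and its cross-covariance with $s$ is also $P^{-1}$. Both properties of $z$ follow. The chains $y\leftrightarrow E[s|y]\leftrightarrow s$ and $u\leftrightarrow s\leftrightarrow y$ allow us to replace $y$ by $P\,E[s|y]$ in $h(s|u,y)$. This vector has the same joint law with $(s,u)$ as $r_P$. ∎

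A relay's measurement does not satisfy the Markov condition in (b), because the outgoing message may depend on it. The next lemma bounds the effect of this dependence. For diagonal matrices $P,P'$, let $P^*$ be their entrywise maximum. Let $\Delta$ be diagonal with entries $|P'_{ii}-P_{ii}|$, and let $\Pi$ be the projection onto the coordinates with $P'_{ii}<P_{ii}$.

**Lemma 3.2.** Let $s,z$ be independent Gaussian vectors with covariances $\Sigma\succ0$ and $B\succ0$. Let $u$ be any finite-valued variable with $I(u;z|s)\le\alpha$. Let $P\succeq\Sigma^{-1}+B$ and $P'\succeq\Sigma^{-1}$ be diagonal, with $\Delta\succ0$. Put

$$y=(P-\Sigma^{-1})s+z+\xi,$$

where $\xi$ is Gaussian with covariance $P-\Sigma^{-1}-B$ and is independent of $(s,z,u)$. Then

$$h(s|u,y)\le h_{P'}(s|u)+\frac12\log\frac{|P^*|}{|P|}+\kappa\alpha, \tag{2}$$

where

$$\kappa=\lambda_{\max}(CB),\qquad C=\Delta^{-1}-\Pi(P^*-\Sigma^{-1})^{-1}\Pi . \tag{3}$$

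*Proof.* We first couple $z$ with a noise that is independent of $(s,u)$. Talagrand's inequality [17] states that any law $p$ on $\mathbb R^m$ can be coupled with the standard Gaussian law $\phi$ so that the mean squared distance is at most $2D(p\|\phi)$.

Apply it to the conditional law of the block $\bar z=B^{-1/2}z$ given $(s,u)$. The mean divergence per sample is $I(u;z|s)$. We obtain a standard Gaussian block $\bar w$, independent of $(s,u)$, with $E\|\bar z-\bar w\|^2\le2\alpha$ per sample.

By polar decomposition, we can apply one orthogonal matrix to all samples of $\bar w$ so that $E[\bar z\bar w^\top]$ becomes symmetric and positive semidefinite. This preserves the law and the independence of $\bar w$, and it does not increase the distance. Set $w=B^{1/2}\bar w$, $e=z-w$ and $\Theta=E[ee^\top]$. Then

$$E[se^\top]=0,\qquad E[ze^\top]=\tfrac12\Theta,\qquad \operatorname{tr}(B^{-1}\Theta)\le2\alpha. \tag{4}$$

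We take $\xi$ independent of $(s,z,u,w)$.

Next we raise the precision in the coordinates with $P'_{ii}>P_{ii}$. For these coordinates let

$$q_i=\Delta_{ii}s_i+\nu_i-e_i,$$

where the $\nu_i$ are new independent Gaussian noises of variance $\Delta_{ii}$. In the other coordinates let $q_i=\nu_i=0$.

The residual $s-P^{-1}y=P^{-1}(\Sigma^{-1}s-z-\xi)$ has covariance $P^{-1}$. By (4), its cross moment with $e$ is $-P^{-1}\Theta/2$. Hence, in a raised coordinate, $q_i-\Delta_{ii}(P^{-1}y)_i$ has second moment

$$\frac{\Delta_{ii}^2}{P_{ii}}+\Delta_{ii}+\Theta_{ii}+\frac{\Delta_{ii}\Theta_{ii}}{P_{ii}}
=\Delta_{ii}\,\frac{P'_{ii}}{P_{ii}}\Big(1+\frac{\Theta_{ii}}{\Delta_{ii}}\Big).$$

On the raised coordinates we also have $h(q|s,u,y)\ge h(\nu)$. The Gaussian maximum entropy bound now gives

$$I(s;q|u,y)\le\frac12\log\frac{|P^*|}{|P|}+\frac12\operatorname{tr}\big((I-\Pi)\Delta^{-1}\Theta\big). \tag{5}$$

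Finally we lower the precision in the remaining coordinates. With $B^*=P^*-\Sigma^{-1}$,

$$y+q=y^*+\Pi e,\qquad y^*=B^*s+w+\xi+\nu .$$

The noise in $y^*$ is Gaussian with covariance $B^*$ and is independent of $(s,u)$. Put

$$M=I-\Pi\Delta(B^*)^{-1},\qquad \Phi=M\Pi\Delta .$$

Since $0\preceq\Pi\Delta\preceq B^*$, the matrix $\Phi$ is symmetric and positive semidefinite. Let $y'=My^*+\nu'$, where $\nu'$ is a new independent Gaussian noise of covariance $\Phi$. We have $MB^*=MB^*M^\top+\Phi=P'-\Sigma^{-1}$, so $h(s|u,y')=h_{P'}(s|u)$. Moreover,

$$y'-M(y+q)=\nu'-\Phi\Delta^{-1}e .$$

The divergence of $\mathcal N(\Phi v,\Phi)$ from $\mathcal N(0,\Phi)$ is $v^\top\Phi v/2$. Using $\mathcal N(M(y+q),\Phi)$ as a reference law for $y'$, we obtain

$$I(s;y'|u,y,q)\le\tfrac12\operatorname{tr}(\Delta^{-1}\Phi\Delta^{-1}\Theta). \tag{6}$$

Now $h(s|u,y)-h(s|u,y')\le I(s;q,y'|u,y)$, which is bounded by the sum of (5) and (6). The two matrices that multiply $\Theta$ are positive semidefinite and add up to $C$. By (4), $\frac12\operatorname{tr}(C\Theta)\le\kappa\alpha$. ∎

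The last term of (2) is linear in $\alpha$. We will see that a relay pays $\alpha$ in full on its outgoing link, so linearity lets us compare this cost with the gain upstream.

## IV. Rate-Distortion Function

We will show that

$$R_\mu(\epsilon)=\sum_{k=1}^L\frac{\mu_k}{2}\log\frac{|V_k|}{|\mu_k\epsilon Q|}+o(1)\qquad(\epsilon\to0) \tag{7}$$

whenever

$$\mu_j>\kappa_j\sum_{k\in\mathcal S_j\setminus\{j\}}\mu_k\qquad\text{for every relay } j. \tag{8}$$

The two theorems below specify the networks, the matrices $V_k$ and the constants $\kappa_j$.

Replacing $x$ by $G^{-\top}x$, for an invertible $G$, replaces $t_k$ by $Gt_k$, $W_k$ by $GW_kG^\top$, and $Q$ by $GQG^\top$. It does not change the coding problem. We call a chain *diagonalizable* if such a change makes all $W_k$ diagonal. Every two-hop chain and every scalar chain is diagonalizable. So is every chain with circulant $A_k$, $\Sigma_k$ and $\Sigma_x$, since the $W_k$ then commute.

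**Theorem 4.1 (chains).** Consider a diagonalizable chain with $L\ge2$, in coordinates where the $W_k$ are diagonal. Let

$$V_k=\min(W_k,\dots,W_L)\quad\text{entrywise},$$

and assume that each diagonal entry of each $V_k$ is attained by exactly one of $W_k,\dots,W_L$. Let $\Gamma$ be the diagonal matrix in which $\Gamma_{ii}$ is the minimum, over $k<L$, of the gap between the two largest of the numbers $1/(W_j)_{ii}$, $k\le j\le L$. Then (8) implies (7), with

$$\kappa_j=(L-1)\lambda_{\max}(\Gamma^{-1}B_j).$$

For $L=2$, one may instead take $\kappa_2$ from (3), with $\Sigma=\Sigma_{T_2}$, $B=B_2$, $P=W_1^{-1}$ and $P'=W_2^{-1}$.

**Theorem 4.2 (trees).** Consider any tree in which $O_j\prec W_j$ for every relay $j$. Order the children of each node by nondecreasing weight. Let $V_k$ be the covariance of $T_k$ given the measurement of its parent and the statistics $T_c$ of the siblings that precede it. Then (8) implies (7), with

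$$\kappa_j=\lambda_{\max}\big((O_j^{-1}-W_j^{-1})^{-1}B_j\big)-1 .$$

### A. Lower Bound

Fix a code that satisfies (1). In this subsection, all $O(\cdot)$ and $o(1)$ terms refer to $\epsilon\to0$ and are uniform in the code and its block length.

We split a small part off each measurement noise. This separates the cost of fine quantization from the use of side information. Let $\delta=\epsilon^{1/3}$. Put $\delta_k=\delta$ at the leaves, $\delta_k=\delta^2$ at the relays, and $\delta_0=0$. We may write

$$t_k=(1-\delta_k)\tilde t_k+\omega_k .$$

Here the $\tilde t_k$ follow the model of Section II with $J_k/(1-\delta_k)$ in place of $J_k$. The $\omega_k$ are independent Gaussian vectors with covariances $\delta_kJ_k$, independent of $x$ and of all $\tilde t_j$.

A tilde marks the quantities of this slightly less noisy network. Its covariance matrices converge to those of the original one. By Lemma 3.1(a),

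$$(\tilde t_j,\omega_j)_{j\in\mathcal S_k}\leftrightarrow\tilde T_k\leftrightarrow\big(x,(\tilde t_j,\omega_j)_{j\notin\mathcal S_k}\big). \tag{9}$$

All messages produced in $\mathcal S_k$ are functions of the variables on the left. Define

$$\pi_k=\sum_{j\in\mathcal S_k}\omega_j,\qquad g_k=\tfrac12\log|2\pi e\,\Sigma_{\pi_k}|,\qquad \alpha_k=I(u_k;\tilde t_k|\tilde T_k).$$

The number $\alpha_k\ge0$ measures what node $k$ says about its own measurement beyond the fused statistic. It is zero at a leaf.

**Lemma 4.1.**

(a) There are matrices $D_1,\dots,D_L\succ0$ with $\sum_kD_k\preceq\epsilon Q$ such that
$$H(u_k|\tilde T_k)\ge\alpha_k+g_k-\tfrac12\log|2\pi eD_k|-o(1).$$

(b) For $k\ge1$, $\ h(\tilde T_k|u_k,x)\le g_k+o(1)$. At the sink, $h(\tilde T_0|u_{\mathcal C_0},\tilde t_0)\le g_0+o(1)$.

(c) Let $\mathcal F$ consist of $x$, all $t_j$, and the $\tilde t_j$ of all nodes that are not leaves. Then $h(\tilde T_k|\mathcal F)=g_k+o(1)$ for every $k$. Given $\mathcal F$, the statistics $\tilde T_c$ of siblings are independent.

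*Proof.* This is proved in the Appendix. ∎

We now apply Lemma 3.2 at a relay $j$. Let $P\succeq\tilde O_j^{-1}$ and $P'\succeq\Sigma_{\tilde T_j}^{-1}$ be diagonal and differ in every diagonal entry. Put $F=P-\tilde O_j^{-1}$ and $r=F\tilde T_j+\xi$, where $\xi$ is independent Gaussian noise of covariance $F$. Then

$$\begin{aligned}
h(\tilde T_j|u_{\mathcal C_j},\tilde t_j,r)&\le h(\tilde T_j|u_j,\tilde t_j,r)\\
&\le h_{P'}(\tilde T_j|u_j)+\frac12\log\frac{|P^*|}{|P|}+\kappa\alpha_j ,
\end{aligned} \tag{10}$$

where $\kappa$ is given by (3) with $\Sigma=\Sigma_{\tilde T_j}$ and $B=\tilde B_j$.

For the first inequality, note that $\omega_j$ is independent of all variables on the left, and that $u_j$ is a function of $(u_{\mathcal C_j},\tilde t_j,\omega_j)$. For the second, Lemma 3.1(b) gives $\tilde O_j^{-1}E[\tilde T_j|\tilde t_j]=\tilde B_j\tilde T_j+z$. Adding $r$ to this vector produces the vector $y$ of Lemma 3.2. Since $z$ is a function of $(\tilde t_j,\tilde T_j)$, we have $I(u_j;z|\tilde T_j)\le\alpha_j$.

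**Chains.** Fix a link $k$. For each coordinate $i$, let $j_i\ge k$ be the index that attains $(V_k)_{ii}$. Define diagonal matrices $P_k,\dots,P_L$ by

$$(P_j)_{ii}=\frac1{(V_k)_{ii}}-\frac{|j-j_i|}{L-1}\,\Gamma_{ii}.$$

By the definition of $\Gamma$, we have $P_j\succeq W_j^{-1}$. As $j$ increases, each entry rises to $1/(V_k)_{ii}$ and then falls, in steps of size $\Gamma_{ii}/(L-1)$. Therefore

$$\sum_{j=k+1}^L\log\frac{|\max(P_{j-1},P_j)|}{|P_{j-1}|}=-\log|V_kP_k|. \tag{11}$$

Multiply all $P_j$ by a common factor $1+o(1)$, chosen so that $P_j\succeq\tilde W_j^{-1}$. Then (11) still holds up to $o(1)$.

For $j>k$, use (10) with $P=P_{j-1}$ and $P'=P_j$. This is allowed because $\tilde O_j=\tilde W_{j-1}$. Since $\tilde T_j=\tilde T_{j-1}+\tilde t_j$, the left side of (10) equals

$$h(\tilde T_{j-1}|u_{j-1},\tilde t_j,F\tilde T_{j-1}+\xi)=h_{P_{j-1}}(\tilde T_{j-1}|u_{j-1}),$$

by (9) and Lemma 3.1(b).

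Since $C\preceq\Delta^{-1}$, the constant in (10) is at most some $\tilde\kappa_j=\kappa_j+o(1)$. For $L=2$ and $k=1$, the matrices before rescaling are $P_1=W_1^{-1}$ and $P_2=W_2^{-1}$. So the same holds, by continuity, for the alternative constant in Theorem 4.1.

On the last link, a $P_L$-observation is equivalent to $\tilde t_0$ together with a further observation. Lemma 4.1(b) thus gives $h_{P_L}(\tilde T_L|u_L)\le g_0+o(1)$. Iterating (10) and using (11), we get

$$h_{P_k}(\tilde T_k|u_k)\le g_0-\tfrac12\log|V_kP_k|+\sum_{j>k}\tilde\kappa_j\alpha_j+o(1).$$

Conditioning $u_k$ on a $P_k$-observation of $\tilde T_k$ gives

$$R_k\ge H(u_k|r_{P_k})=\tfrac12\log|2\pi eP_k^{-1}|-h_{P_k}(\tilde T_k|u_k)+H(u_k|\tilde T_k).$$

On a chain, $\Sigma_{\pi_k}=\delta J_1+O(\delta^2)$ for all $k$, so $g_k=g_0+o(1)$. The last two displays and Lemma 4.1(a) yield

$$R_k\ge\frac12\log\frac{|V_k|}{|D_k|}+\alpha_k-\sum_{j>k}\tilde\kappa_j\alpha_j-o(1).$$

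Multiplying by $\mu_k$ and summing, we obtain

$$\sum_k\mu_kR_k\ge\sum_k\frac{\mu_k}2\log\frac{|V_k|}{|D_k|}+\sum_{\text{relays }j}\alpha_j\Big(\mu_j-\tilde\kappa_j\sum_{k\in\mathcal S_j\setminus\{j\}}\mu_k\Big)-o(1). \tag{12}$$

**Trees.** We prove (12) under the assumptions of Theorem 4.2. For a node $k$ with children, define its remaining uncertainty by

$$\ell_k=h(\tilde T_k|u_{\mathcal C_k},\tilde t_k)-g_k .$$

Write $\mathcal C=\mathcal C_k$, and let $\tilde T_{\mathcal C}$ denote the collection $(\tilde T_c)_{c\in\mathcal C}$. By (9) and Lemma 4.1(c),

$$I(\tilde T_{\mathcal C};x|u_{\mathcal C},\tilde t_k)=I(\tilde T_k;x|u_{\mathcal C},\tilde t_k)\le\ell_k+o(1).$$

Together with Lemma 4.1(b), this gives

$$h(\tilde T_{\mathcal C}|u_{\mathcal C},\tilde t_k)\le\sum_{c\in\mathcal C}g_c+\ell_k+o(1).$$

Split $\mathcal C$ into disjoint sets $\mathcal A$ and $\mathcal B$. By Lemma 4.1(c), $h(\tilde T_{\mathcal A}|u_{\mathcal C},\tilde t_k)\ge\sum_{c\in\mathcal A}g_c-o(1)$. Subtract this, and use (9) to drop $u_{\mathcal A}$ once $\tilde T_{\mathcal A}$ is given:

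$$h(\tilde T_{\mathcal B}|u_{\mathcal B},\tilde T_{\mathcal A},\tilde t_k)\le\sum_{c\in\mathcal B}g_c+\ell_k+o(1). \tag{13}$$

Let $j$ be a relay with parent $k$. Apply (10) with $P=\tilde O_j^{-1}$ and $P'=\tilde W_j^{-1}$, in coordinates where both are diagonal. For small $\epsilon$ we have $P'\prec P$. Hence $P^*=P$, $\Pi=I$, and the constant is $\tilde\kappa_j=\kappa_j+o(1)$. A change of coordinates shifts both sides of (10) equally and leaves this constant unchanged.

The left side of (10) is now $\ell_j+g_j$. By Lemma 3.1(b), $h_{P'}(\tilde T_j|u_j)$ is the left side of (13) for $\mathcal B=\{j\}$. Therefore $\ell_j\le\ell_k+\tilde\kappa_j\alpha_j+o(1)$. Since $\ell_0\le o(1)$ by Lemma 4.1(b),

$$\ell_k\le\beta_k+o(1),\qquad \beta_k=\sum_{\text{relays }j:\ k\in\mathcal S_j}\tilde\kappa_j\alpha_j\ge0. \tag{14}$$

Let $c_1,\dots,c_d$ be the ordered children of $k$, and take $\mathcal B=\{c_i,\dots,c_d\}$. By (9),

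$$\sum_{c\in\mathcal B}R_c\ge H(u_{\mathcal B}|\tilde T_{\mathcal A},\tilde t_k)=I(u_{\mathcal B};\tilde T_{\mathcal B}|\tilde T_{\mathcal A},\tilde t_k)+\sum_{c\in\mathcal B}H(u_c|\tilde T_c).$$

The chain rule gives $h(\tilde T_{\mathcal B}|\tilde T_{\mathcal A},\tilde t_k)=\sum_{c\in\mathcal B}\frac12\log|2\pi eV_c|+o(1)$. So (13), (14) and Lemma 4.1(a) imply

$$\sum_{c\in\mathcal B}\Big(R_c-\frac12\log\frac{|V_c|}{|D_c|}-\alpha_c\Big)\ge-\beta_k-o(1).$$

Multiply by $\mu_{c_i}-\mu_{c_{i-1}}\ge0$, where $\mu_{c_0}=0$, and sum over $i$. Each child $c$ receives the weight $\mu_c$, and the total penalty is $\mu_{c_d}\beta_k\le\beta_k\sum_{c\in\mathcal C_k}\mu_c$. Summing over $k$ gives (12).

**Completion of the bound.** Under (8), the coefficients of the $\alpha_j$ in (12) are positive for small $\epsilon$, so these terms can be dropped. By concavity of the log-determinant,

$$\sum_k\mu_k\log|D_k/\mu_k|\le\log\Big|\sum_kD_k\Big|\le\log|\epsilon Q| .$$

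This proves the lower bound in (7) for both theorems.

### B. Upper Bound

Each node will send its fused statistic modulo a lattice. Condition (8) is not needed in this part.

We use Poltyrev's theorem [18]. For every $\eta>0$ there is a $c>0$ such that, for all large $N$, some lattice $\Lambda\subset\mathbb R^N$ of covolume $(2\pi e(1+\eta))^{N/2}$ has the following property: a standard Gaussian vector leaves its Voronoi cell with probability at most $e^{-cN}$. This has two consequences.

1. The minimum distance of $\Lambda$ is at least $c'\sqrt N$ for some $c'>0$. Indeed, the probability of leaving the cell is at least the scalar Gaussian tail at half that distance.
2. A spherically symmetric vector whose norm is at most $\sqrt N$ with probability tending to one lies in the cell with probability tending to one. Indeed, the cell is convex, so the probability of leaving it increases with the radius, and a standard Gaussian vector has norm above $\sqrt N$ with probability tending to $1/2$.

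Regard blocks as $n\times N$ matrices. Put $D_k=\mu_k\epsilon Q/(1+\eta)$, and define

$$\Lambda_k=\{((1+\eta)V_k)^{1/2}X:\ \text{every row of }X\text{ is in }\Lambda\},\qquad
\mathcal E_k=\{D_k^{1/2}X:\ \|X\|_F^2\le nN\}.$$

The lattice $\Lambda_k$ has covolume $|2\pi e(1+\eta)^2V_k|^{N/2}$, and the ellipsoid $\mathcal E_k$ has volume $|2\pi eD_k|^{N/2}e^{-o(N)}$. For small $\epsilon$, the first consequence shows that $\mathcal E_k$ maps injectively into the torus $\mathbb R^{n\times N}/\Lambda_k$. Draw $\lfloor e^{NR_k}\rfloor$ independent uniform codewords on this torus, where

$$R_k=\frac12\log\frac{|(1+\eta)^2V_k|}{|D_k|}+\eta. \tag{15}$$

*Encoding.* We define blocks $\hat T_k$ recursively from the leaves. Let $a_k=t_k+\sum_{c\in\mathcal C_k}\hat T_c$. Node $k$ sends the index of the first codeword in $a_k+\mathcal E_k$ modulo $\Lambda_k$. Let $\hat T_k=a_k+e_k$, with $e_k\in\mathcal E_k$, be the corresponding representative. The node needs to know $a_k$ only modulo $\Lambda_k$, and its parent learns $\hat T_k$ modulo $\Lambda_k$.

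By (15), such a codeword exists with probability tending to one as $N\to\infty$. If none exists, we declare a failure and, for the analysis, draw $e_k$ uniformly from $\mathcal E_k$. Averaged over the codebooks, the $e_k$ are then uniform on their ellipsoids, and independent of each other and of the measurements. Also,

$$\hat T_k=T_k+\sum_{j\in\mathcal S_k}e_j .$$

*Decoding.* To decode $\hat T_k$, the parent subtracts the linear estimate of $T_k$ based on its own measurement and the preceding siblings, using $\hat T_c$ in place of $T_c$. It multiplies the difference by $((1+\eta)V_k)^{-1/2}$ and reduces rows into the Voronoi cell of $\Lambda$. In Theorem 4.2 it does this for all rows. In Theorem 4.1 it does this only for the rows $i$ with $(V_k)_{ii}=(W_k)_{ii}$.

Modulo $\Lambda$, each such row is a white Gaussian vector of variance $1/(1+\eta)$ plus a term of norm $O(\sqrt{\epsilon N})$. This sum is spherically symmetric, because the joint law of the measurements and the $e_j$ is invariant under right multiplication by orthogonal matrices. For small $\epsilon$, the second consequence shows that decoding succeeds with probability tending to one.

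On a chain, every row that is not decoded satisfies $(V_k)_{ii}=(V_{k+1})_{ii}$. Links $k$ and $k+1$ then use the same lattice for this row, and the relay adds its own row to the residue it received. Thus, absent failures, every node has what it needs to encode. The sink decodes all rows, since $V_L=W_L$.

*Distortion.* The sink outputs $t_0+\sum_{c\in\mathcal C_0}\hat T_c$. It outputs zero instead if the squared norm of this block exceeds $KN$, for a fixed large $K$. With probability tending to one, its error is $\sum_ke_k$, whose empirical covariance converges in probability to $\epsilon Q/(1+\eta)$.

We can therefore fix codebooks for which the empirical error covariance is at most $\epsilon Q/(1+\eta/2)$ with probability tending to one. By the truncation and the Cauchy–Schwarz inequality, the remaining event contributes a vanishing amount to the distortion. So (1) holds for large $N$. Letting $\epsilon\to0$ and then $\eta\to0$ in (15) proves the upper bound in (7). This completes the proofs of Theorems 4.1 and 4.2. ∎

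### C. The Sum Rate

The least sum rate is $L\,R_\mu(\epsilon)$ with $\mu_k=1/L$. The following cases satisfy (8) with these weights.

**Corollary 4.1.**

(a) Consider a two-hop chain with diagonal $\Sigma_x$ and $J_k$. Let $b_i$ and $b_i'$ be the diagonal entries of $W_1^{-1}-\Sigma_{T_2}^{-1}$ and $W_2^{-1}-\Sigma_{T_2}^{-1}$. If $b_i$ and $b'_i$ differ by a factor greater than $2$ for every $i$, in either direction, then the least sum rate is
$$\frac12\log\frac{|\min(W_1,W_2)|\,|W_2|}{|\epsilon Q/2|^2}+o(1).$$

(b) For a two-hop chain with $J_0=J_1=J_2$ and any $\Sigma_x$, decoding at the relay is sum-rate optimal at high resolution.

(c) Fix any tree, any matrices $J_k$ and any positive weights, and replace $\Sigma_x$ by $\theta\Sigma_x$. For all sufficiently small $\theta>0$, joint decoding and fusion at every node is optimal at high resolution.

(d) Consider a scalar chain with $L\ge2$, $\Sigma_x=1$, $J_1=J_0=a$, and $J_k=1$ at the relays. For all sufficiently large $a$, the least sum rate is $\frac L2\log\frac{LW_L}{\epsilon Q}+o(1)$, and it is attained with no relay decoding. The high-resolution saving over hop-by-hop coding is $\sum_{k<L}\frac12\log(W_k/W_L)$, which grows like $\frac{L-1}2\log(a/4)$ as $a\to\infty$.

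*Proof.* (a) Formula (3) gives $\kappa_2=\max_i\min(b_i,b_i')/|b_i-b_i'|<1$.

(b) Choose coordinates with $J_k=I$ and $\Sigma_x=\operatorname{diag}(\rho_i)$. Direct calculation gives
$$b_i=\frac12,\qquad b_i'=\frac{\rho_i^2}{(1+2\rho_i)(1+3\rho_i)}<\frac16 .$$
So (a) applies, and $W_1\prec W_2$.

(c) Let $H_j=\sum_{l\in\mathcal S_j}J_l$. As $\theta\to0$, both $W_j$ and $\Sigma_{T_j}$ tend to $H_j$, while $O_j$ tends to $H_j-J_j$. Hence $O_j\prec W_j$ for small $\theta$, and $\kappa_j\to0$ in Theorem 4.2.

(d) Here $H_k=a+k-1$. We have $W_k=H_k+H_k^2/2\sim a^2/2$ for $k<L$, and $W_L=H_L+H_L^2/(1+a)\sim2a$. Thus $V_k=W_L$ for large $a$, $\Gamma\sim1/(2a)$, and $B_j\le1/W_{j-1}=O(a^{-2})$. Hence $\kappa_j\to0$ in Theorem 4.1. ∎

## V. Conclusions, Discussions, and Future Work

We obtained matching high-resolution bounds on the weighted sum rate of two classes of multi-hop Gaussian sensor networks, under the weight condition (8). In both classes, an optimal code describes only the sufficient statistic of [1] on each link. Whether a relay should decode it depends on the nodes downstream. On the chains of Theorem 4.1, the optimal code decodes a component exactly when no later node has a smaller conditional variance for it. In a circulant model of reverberation, a microphone may therefore decode some frequency bands and fuse the others without decoding.

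The results do not give the whole RD region. They are asymptotic in the distortion. They exclude ties, and they exclude branching or non-diagonalizable networks that violate $O_j\prec W_j$. They also exclude weights that violate (8), which for the scalar two-hop sum rate leaves open the range $1/2\le b'/b\le2$. Some condition on the weights is to be expected, since a relay with a cheap outgoing link can use it to improve the side information downstream. Determining that trade-off appears to be closely related to the capacity of the Gaussian relay channel with a digital relay link.

## Appendix

We prove Lemma 4.1. Note that $\Sigma_{\pi_k}=\delta\sum_lJ_l+O(\delta^2)$, where the sum runs over the leaves in $\mathcal S_k$.

(a) The argument adapts [8]. Let $\mathcal G$ consist of all $\tilde t_j$. Given $\mathcal G$, the $\omega_j$ are independent, and $u_k$ depends only on those with $j\in\mathcal S_k$. Define

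$$\hat\pi_k=E[\pi_k|u_k,\mathcal G],\qquad v_k=\omega_k+\sum_{c\in\mathcal C_k}\hat\pi_c=E[\pi_k|\omega_k,u_{\mathcal C_k},\mathcal G].$$

For $k\ge1$, let $D_k$ be the second moment matrix of $v_k-\hat\pi_k$. The terms of

$$\pi_k-\hat\pi_k=\sum_{c\in\mathcal C_k}(\pi_c-\hat\pi_c)+(v_k-\hat\pi_k)$$

are mutually orthogonal. By induction, $\pi_k-\hat\pi_k$ has second moment $\sum_{j\in\mathcal S_k}D_j$.

The difference $T_0-\pi_0$ is a function of $\mathcal G$, and the sink's estimate is a function of $(u_{\mathcal C_0},\mathcal G)$. The second moment of its error is therefore at least that of $\pi_0-v_0$. This gives $\sum_kD_k\preceq\epsilon Q$. Next,

$$H(u_k|\tilde T_k)\ge\alpha_k+H(u_k|\mathcal G)\ge\alpha_k+I(u_k;v_k|\mathcal G)\ge\alpha_k+h(v_k|\mathcal G)-\tfrac12\log|2\pi eD_k| .$$

At a leaf, $v_k=\pi_k$, so $h(v_k|\mathcal G)=g_k$. At a relay, $v_k$ and $\pi_k$ arise by adding the same independent noise $\omega_k$ to two vectors whose difference has second moment at most $\epsilon Q$. By joint convexity of divergence, the mean divergence per sample between their conditional laws given $\mathcal G$ is at most

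$$\tfrac12\operatorname{tr}\big((\delta^2J_k)^{-1}\epsilon Q\big)=O(\delta).$$

The conditional law of $\pi_k$ is Gaussian with covariance $\Sigma_{\pi_k}$, and $v_k$ has second moment $\Sigma_{\pi_k}-O(\epsilon)$. Writing entropy as cross-entropy minus divergence, we get

$$h(v_k|\mathcal G)\ge g_k-O(\epsilon/\delta)-O(\delta)=g_k-o(1).$$

This proves the inequality. It also shows that $D_k\succ0$, since $H(u_k)$ is finite.

(b) Given $x$, the measurements outside $\mathcal S_k$ are independent of $(\tilde T_k,u_k)$. We may thus add them to the conditioning in $h(\tilde T_k|u_k,x)$. Together with $u_k$, they determine both $T_0-T_k$ and the sink's estimate of $T_0$. So they determine an estimate of $T_k$ with error second moment at most $\epsilon Q$. Since

$$T_k-\tilde T_k=\pi_k-\sum_{j\in\mathcal S_k}\delta_j\tilde t_j,$$

the same vector estimates $\tilde T_k$ with error second moment $\Sigma_{\pi_k}+O(\delta^{3/2})$. The Gaussian maximum entropy bound gives the first claim. For the second, apply the same calculation directly to the sink's estimate of $T_0$.

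(c) Given $\mathcal F$, the vectors $\tilde t_l$ at the leaves are independent and Gaussian, with covariances $\delta J_l/(1-\delta)$. All other $\tilde t_j$ are known. Siblings have disjoint sets of leaves upstream, and both claims follow. ∎
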